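# How Much Can Unlabeled Data Help a Large Model?

Claude

*Autonomous unpublished manuscript*

## Distribution-by-Distribution Analysis of Classes That Can Be Pruned

### Abstract

We ask how many labels a learner can save by knowing the unlabeled distribution, when nothing is assumed about how the labels relate to it. Ben-David, Lu and Pál proved that the saving is a constant factor for thresholds and unions of intervals under smooth distributions on the line. They conjectured the same in general. Counterexamples are now known, and the existing general bound on the saving grows with the VC dimension, and hence with the size of the model.

We show that for a wide range of models the size enters only logarithmically. Suppose that a classifier has $k$ parts, that each part contributes about $v$ to the VC dimension, and that each prediction is determined by $r$ of the parts. Then, on every distribution, one supervised agnostic learner matches the best learner that knows the distribution, up to a factor $\tilde O(r^2v)$ in labels and $O(r\log k)$ in excess error. This covers polytopes, DNF formulas, decision trees, nearest-prototype classifiers and automata. We also prove a realizable version, and extend both results to convex and monotone sets, whose VC dimension is infinite. The factor $r\log k$ is optimal for $k\ge2^{100r}$, and the factor $v$ cannot be removed.

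## 1 Introduction

Semi-supervised learning (SSL) tries to replace expensive labels by cheap unlabeled examples. Ben-David, Lu and Pál [3] proposed a way to measure what this can achieve without prior assumptions. Give one learner the exact unlabeled distribution $D$, give another only the labeled sample, and compare their worst-case label requirements separately for each $D$. They conjectured that one supervised learner stays within a constant factor on all $D$, in the realizable setting (their Conjecture 3) and in the agnostic setting (their Conjecture 4).

Later work found counterexamples and bounded the saving in terms of the VC dimension [10, 16]. For a large model this bound says little, since at constant accuracy the VC dimension is the entire worst-case sample complexity. For convex sets it says nothing. So the question behind the conjectures has remained: for rich, commonly used models, can knowledge of $D$ replace most of the labels?

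We answer this for models in which each prediction depends on few parts. A point lies outside a polytope because of one facet, and a DNF formula is satisfied because of one term. We call a class *$r$-prunable* if each prediction survives the deletion of any parts other than $r$ particular ones. Our main result, Theorem 9, is the following.

> Let $H$ be an $r$-prunable class of models with $k$ parts, where models with $s$ parts have VC dimension at most $vs\ln(es)$. There is one supervised learner with the following property for every $D$ and $\epsilon$. If some learner that knows $D$ guarantees excess error $\epsilon$ with $m$ labels, then this learner guarantees excess error $O(r\log(2k))\cdot\epsilon$ with $\tilde O(r^2v)\cdot m$ labels.

For intersections of $k$ halfspaces in $\mathbb R^d$, the label factor is $\tilde O(d)$, whereas the VC bound is at least of order $kd$. For decision trees over Boolean variables, both factors are polylogarithmic. No smoothness of $D$ is needed.

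The proof reverses a familiar implication. Classes of small models have small $\epsilon$-covers. We show that if a prunable class has a small cover under $D$, then each of its members is close to a vote of a few small models. The cover depends on $D$, but the class of small models does not, so a supervised learner can search it.

Section 2 reviews earlier work, and Section 3 explains why some loss in accuracy must be allowed. Section 4 fixes the model, and Section 5 defines prunable classes and the learner. Section 6 contains the upper and lower bounds. Section 7 lists what remains open.

## 2 Related Work

Benedek and Itai [5] showed that learnability under a known distribution is governed by covering numbers. Dudley, Kulkarni, Richardson and Zeitouni [12] showed that bounded covering numbers do not suffice when the distribution is unknown. The positive results of [3] concern distributions that are as hard as the worst one, so the supervised learner there does not have to adapt to $D$.

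Darnstädt, Simon and Szörényi [10] showed that the gap between the two learners can be unbounded. They bounded it by $O(\ln|H|)$ for finite classes containing the constant functions, with an analogous bound for VC classes. Golovnev, Pál and Szörényi [16] showed that the gap has the order of the VC dimension for coordinate projections, and that there is essentially no gap for the class of all functions. These two papers are the closest to ours. We know of no earlier bound below the VC dimension, valid for all distributions, for classes such as polytopes or DNF formulas.

Other work changes the benchmark. Darnstädt and Simon [9] compete on most distributions under a prior. Dughmi and Pour [13, 14] compete with guarantees that can be certified from unlabeled data, at a quadratic cost in labels. Göpfert et al. [17] compare minimax rates over families of distributions. We keep the benchmark of [3].

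Several of our tools are borrowed:

- The information inequality in Lemma 4 is used as in the entropic proof of Chang's inequality [20].
- Lemma 5 follows the minimax proof of the hard-core lemma, which is due to Nisan and appears in [19].
- Lemmas 6 and 8 are standard local-entropy arguments; see [23].
- Theorem 11 uses the "wet part" of a measure [2] and the dyadic sampling argument for unique coverage [11].
- Lemma 12 adapts the halfspace containers of Braverman, Kol, Moran and Saxena [8].
- Theorem 14 combines the tribes function [4] with a mixture of scales as in [1].

## 3 Issues with Comparing at Equal Accuracy

The following example shows what kind of theorem is possible. It is the case $r=1$ of Theorem 14, where it is proved.

Consider monotone disjunctions over $2k$ variables. Secretly color half of the variables red and half blue. An example switches on about $t$ random variables of one color, where $t$ is a random power of two below a small power of $k$.

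A disjunction containing an $\alpha$ fraction of the red variables is almost always false on red examples with $t\ll1/\alpha$. It is almost always true on those with $t\gg1/\alpha$. The same holds for blue. A learner that knows the colors therefore needs only two thresholds, and it reaches error $O(1/\log k)$ with polylogarithmically many labels.

A supervised learner, in contrast, cannot predict the disjunction of all red variables until variables begin to repeat. That takes $k^{\Omega(1)}$ examples. A bound on the label ratio that is nearly independent of $k$ must therefore allow a factor $\log k$ in the error. We will see that for $r=1$ this factor is also enough.

## 4 A Model Without Prior Knowledge

We use the model of [3]. Hypotheses are functions $X\to\{0,1\}$, identified with subsets of $X$. The distance between $g$ and $h$ under $D$ is $D(g\Delta h)$. True and empirical errors are written $\mathrm{Err}^P$ and $\mathrm{Err}^S$. We make the usual measurability assumptions. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

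A supervised learner receives a labeled sample. A semi-supervised learner also receives $D$. Both may be randomized and improper. In the *agnostic* setting the data distribution $P$ is any distribution on $X\times\{0,1\}$ with marginal $D$. In the *realizable* setting its labels are given by a member of $H$.

**Definition 1.** A learner *$(\epsilon,\delta)$-learns $H$ under $D$ with $m$ labels* if, for every such $P$, its output $g$ on $m$ examples satisfies
$$\mathrm{Err}^P(g)\le\inf_{h\in H}\mathrm{Err}^P(h)+\epsilon$$
with probability at least $1-\delta$. Let $m_{\rm ag}(D,\epsilon)$ and $m_{\rm re}(D,\epsilon)$ be the least $m\ge1$ with which some semi-supervised learner $(\epsilon,1/32)$-learns $H$ under $D$, in the agnostic and the realizable setting respectively.

Throughout, $\epsilon,\delta\in(0,1)$. Requiring a failure probability below $1/32$ of the semi-supervised learner would only make it easier to compete with.

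Let $N(\rho)$ be the least size of a subset of $H$ that is a $\rho$-cover of $H$ under $D$. We use one standard deviation bound.

**Fact 2** (Vapnik and Chervonenkis; see [7, Theorem 5.1]). *Suppose a family of sets has at most $\Pi$ traces on any $2n$ points. Let $P_S$ be the empirical measure of $S\sim P^n$, and put $V=\ln(8\Pi/\delta)$. With probability at least $1-\delta$, every set $U$ in the family satisfies*
$$|P(U)-P_S(U)|\le2\sqrt{P(U)V/n}+4V/n.\tag{1}$$

Write $Z(g)=\mathrm{Err}^P(g)-\mathrm{Err}^S(g)$. Consider a family of pairs $(g,g')$ with $D(g\Delta g')\le b$ and at most $\Pi$ joint traces. Apply (1) to the events "$g$ errs and $g'$ does not" and "$g'$ errs and $g$ does not". With probability at least $1-\delta$, all pairs satisfy
$$|Z(g)-Z(g')|\le4\sqrt{bV/n}+8V/n,\qquad V=\ln(16\Pi/\delta).\tag{2}$$

## 5 Prunable Classes and a Supervised Paradigm

Let $H_0\subseteq H_1\subseteq\dots\subseteq H_k=H$ be nonempty classes, and put $H_s=H$ for $s>k$. We think of $H_s$ as the models with at most $s$ parts. Fix $v\ge1$ such that $\mathrm{VC}(H_s)\le vs\ln(es)$ for all $s\ge1$.

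**Definition 3.** Let $r\ge1$. The class is *$r$-prunable* if the following holds for every $1\le j\le k$ and $h\in H_j$. There are hypotheses $h_E\in H_{|E|}$, one for each $E\subseteq[j]$, and sets $c(x)\subseteq[j]$ of size at most $r$, such that
$$h_E(x)=h(x)\quad\text{whenever }c(x)\subseteq E.$$

We call $c(x)$ the *certificate* of $x$. In the examples below, $h_E$ keeps the parts indexed by $E$.

| Class | Certificate | $r$ | $v$ |
|---|---|---|---|
| Unions or intersections of $k$ sets from a class of VC dimension $d$ | a set that decides $x$, if any | $1$ | $O(d)$ |
| Decision lists with $k$ tests from such a class | the rule that fires | $1$ | $O(d)$ |
| Decision trees with $k$ tests from such a class | see below | $\log_2(k+1)$ | $O(d)$ |
| $q$-nearest-neighbor rules with $k$ prototypes in $\mathbb R^d$ | the $q$ neighbors | $q$ | $O(d)$ |
| Convex hulls of $k$ points in $\mathbb R^d$ | a simplex containing $x$, if any | $d+1$ | $O(d^2)$ |
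| Nondeterministic automata with $k$ transitions, on binary words of length at most $\ell$ | an accepting run, if any | $\ell$ | $O(1)$ |

The first row includes unions of intervals, intersections of halfspaces and $k$-term DNF formulas. In a decision tree, delete a node by replacing it with the child that has more leaves in the original tree, breaking ties in a fixed way. The certificate of $x$ consists of the nodes at which $x$ goes to the other child. Each such step at least halves the number of leaves.

The values of $v$ follow from Sauer's lemma and counting, as in [6]. For nearest neighbors and convex hulls they follow from [15] and [21].

**The learner $\mathcal A$.** For odd $T$, let $G_{s,T}$ be the class of majority votes of $T$ members of $H_s$. Given $2n$ examples, $\mathcal A$ does the following.

1. For all $s\le n$ and odd $T\le n$, it minimizes the empirical error over $G_{s,T}$ on the first $n$ examples.
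2. Among these at most $n^2$ candidates, it outputs one with the least error on the other $n$ examples.

The learner is not told $D$, $\epsilon$ or $\delta$. By Sauer's lemma, the number $\Pi_{s,T}$ of traces of $G_{s,T}$ on $2n$ points satisfies
$$\ln\Pi_{s,T}\le Tvs\ln(es)\ln(2n+1).\tag{3}$$

## 6 Limits on the Value of Unlabeled Data

Section 6.1 turns small covers into small models. Sections 6.2 and 6.3 show that a good semi-supervised learner forces small covers, and deduce the guarantees for $\mathcal A$. Section 6.4 removes the bound on the number of parts. Section 6.5 gives the lower bounds.

### 6.1 Pruning Trick

Delete a small random fraction of the parts of a model. If the class has a small cover, the nearest member of the cover carries little information about which parts were deleted. It must then agree with the original model at most points, because most certificates are still likely to be intact. Hence the deletion was nearly harmless, and we can repeat it.

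**Lemma 4 (Pruning trick I).** *Let $H=H_k$ be $r$-prunable, and let $Q$ be any distribution. Let $F$ be a finite set of hypotheses such that every member of $H$ is within $Q$-distance $\rho$ of $F$. Then for every $h\in H$ and integer $s\ge1$ there is $g\in H_s$ with*
$$Q(g\Delta h)\le48\,r\rho\ln(ek)+\frac{96\,r^2\ln|F|}{s}.$$

*Proof.* We first analyze one step. Let $h\in H_j$ with $j\ge1$, and take $h_E$ and $c$ from Definition 3. The loads $\ell_i=Q\{x:i\in c(x)\}$ sum to at most $r$. So the set $I=\{i:\ell_i\le2r/j\}$ has at least $j/2$ elements.

Put each $i\in I$ into a random set $R$ independently with probability $p=1/(8r)$. Let $g_R=h_{[j]\setminus R}$, and let $f_R\in F$ be within distance $\rho$ of $g_R$. For each possible value $f$ of $f_R$, define
$$\pi_i(f)=\Pr[i\in R\mid f_R=f],\qquad\kappa_i(f)=\mathrm{kl}(\pi_i(f)\,\|\,p),$$
where $\mathrm{kl}$ is binary relative entropy. The mean of $\kappa_i(f_R)$ is the mutual information between $f_R$ and the event $i\in R$. These events are independent, so
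$$\sum_{i\in I}\mathbb E\,\kappa_i(f_R)\le\ln|F|.\tag{4}$$

The variational formula for relative entropy gives $\mathrm{kl}(\pi\|p)\ge\pi-\ln(1+(e-1)p)\ge\pi-2p$. Hence, for every $x$,
$$\Pr[R\cap c(x)\ne\emptyset\mid f_R=f]\le\frac14+\sum_{i\in c(x)\cap I}\kappa_i(f).$$
When $R$ misses $c(x)$, we have $g_R(x)=h(x)$. Therefore
$$\frac34\,\mathbf 1[f(x)\ne h(x)]\le\Pr[g_R(x)\ne f(x)\mid f_R=f]+\sum_{i\in c(x)\cap I}\kappa_i(f).$$
Average over $x\sim Q$ and over $f$. By (4) and the bound on the loads,
$$\frac34\,\mathbb E\,Q(f_R\Delta h)\le\rho+\frac{2r\ln|F|}{j}.$$
The triangle inequality and $\mathbb E|R|\ge j/(16r)$ now give
$$\mathbb E\,Q(g_R\Delta h)\le3\Big(\rho+\frac{r\ln|F|}{j}\Big)\le\varphi(j)\,\mathbb E|R|,\qquad\varphi(j):=48r\Big(\frac\rho j+\frac{r\ln|F|}{j^2}\Big).$$
The outcome $R=\emptyset$ contributes zero to both expectations. So some nonempty $R$ satisfies $Q(g_R\Delta h)\le|R|\varphi(j)$, and $g_R\in H_{j-|R|}$.

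Start from $j=k$ and repeat this step until the size is at most $s$. Since $\varphi$ is decreasing, the steps before the last one move the hypothesis by a total of at most
$$\sum_{j=s+1}^k\varphi(j)\le48r\Big(\rho\ln k+\frac{r\ln|F|}{s}\Big).$$
The last step starts at some $j>s$ and moves it by at most $j\varphi(j)\le48r(\rho+r\ln|F|/s)$. Adding the two bounds proves the lemma. □

Used directly, Lemma 4 needs about $\ln|F|/\rho$ parts, which would cost a factor $1/\rho$ in labels. We avoid this by using it only at constant accuracy and then boosting.

**Lemma 5 (Pruning trick II).** *Let $H=H_k$ be $r$-prunable, let $0<\rho<1$, and let $F$ be a finite $\rho$-cover of $H$ under $D$. Put $s=1+\lfloor800r^2\ln|F|\rfloor$, and let $T$ be the least odd integer with $T\ge8\ln(1/\rho)$. Then every $h\in H$ is within $D$-distance $401\,r\rho\ln(ek)$ of a member of $G_{s,T}$.*

*Proof.* Put $\eta=400\,r\rho\ln(ek)$. We may assume $\eta<1$. Let $W$ be the set of functions $w:X\to[0,1]$ with $\int w\,dD\ge\eta$. It is convex and weakly compact in $L^2(D)$.

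For $w\in W$, the distribution $Q$ proportional to $w\,dD$ satisfies $Q\le D/\eta$. So $F$ is a $(\rho/\eta)$-cover under $Q$. Lemma 4 gives $g\in H_s$ with $Q(g\Delta h)\le48/400+96/800=0.24$.

For a finitely supported distribution $\mu$ on $H_s$, let
$$e_\mu(x)=\Pr_{g\sim\mu}[g(x)\ne h(x)],\qquad\Phi(w,\mu)=\int w\,(e_\mu-\tfrac14)\,dD.$$
We have shown that $\max_w\inf_\mu\Phi\le-\eta/100$. The function $\Phi$ is affine and continuous in each argument, both domains are convex, and $W$ is compact. Sion's minimax theorem [22] therefore gives one $\mu$ with $\Phi(w,\mu)<0$ for all $w\in W$.

It follows that the set $\{e_\mu\ge1/4\}$ has measure less than $\eta$, since otherwise its indicator would lie in $W$. At any point outside this set, the majority of $T$ independent draws from $\mu$ errs with probability at most $e^{-T/8}\le\rho$, by Hoeffding's inequality. So some vote is within distance $\eta+\rho$ of $h$. □

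Neither lemma uses the bound on the VC dimension, and neither requires $F\subseteq H$.

In the next two subsections we may assume $\epsilon<1/4$, since otherwise the theorems are trivial. We take $s$ and $T$ from Lemma 5 with $\rho=4\epsilon$ and $|F|=N(4\epsilon)$. Thus
$$\text{every }h\in H\text{ is within distance }\beta:=1604\,r\epsilon\ln(ek)\text{ of }G_{s,T}.\tag{5}$$

### 6.2 Sample Complexity in the Realizable Case

In the realizable setting we compete with the following envelope of the semi-supervised sample complexity:
$$\bar m(D,\epsilon)=\sup_{\epsilon\le\alpha\le1}\frac\alpha\epsilon\,m_{\rm re}(D,\alpha).$$
It equals $m_{\rm re}(D,\epsilon)$ when $\alpha\,m_{\rm re}(D,\alpha)$ is nonincreasing in $\alpha$. It also inherits every bound of the form $m_{\rm re}(D,\alpha)\le B\alpha^{-a}$ with $a\ge1$. Theorem 15 shows that the envelope is needed in general, and Theorem 11 removes it for classes closed under intersections.

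We bound covering numbers through local packings. Let $M(\rho)$ be the largest size of a subset of $H$ that lies within distance $\rho$ of some $f_0\in H$ and has pairwise distances greater than $\rho/2$. A maximal such subset covers the ball, so
$$N(\rho/2)\le N(\rho)M(\rho),\qquad N(\rho)=1\text{ for }\rho\ge1.\tag{6}$$
We use Fano's inequality in the following form. Suppose $f$ is uniform on $M\ge2$ values and can be recovered from $S$ with probability at least $31/32$. Then
$$I(f;S)\ge\tfrac{31}{32}\ln M-0.14\ge\tfrac12\ln M.\tag{7}$$

**Lemma 6.** $\ln N(4\epsilon)\le12\,\epsilon\,\bar m(D,\epsilon)\ln^2(e/\epsilon)$.

*Proof.* Let $\epsilon\le\alpha\le1$, and draw the target $f$ uniformly from a packing as in the definition of $M(4\alpha)$. Any hypothesis with error at most $\alpha$ identifies $f$. So (7) applies to a sample of size $m_{\rm re}(D,\alpha)$.

The unlabeled points are independent of $f$. Each label differs from $f_0(x)$ with probability $p\le4\alpha$, so its entropy given $x$ is at most $p\ln(e/p)\le4\alpha\ln(e/\epsilon)$. Hence
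$$\ln M(4\alpha)\le8\alpha\,m_{\rm re}(D,\alpha)\ln(e/\epsilon)\le8\epsilon\,\bar m(D,\epsilon)\ln(e/\epsilon).$$
By (6), it remains to sum over the values $\alpha=2\epsilon,4\epsilon,\dots$ below $1/2$. There are at most $\log_2(1/\epsilon)$ of them. □

**Theorem 7 (Realizable upper bound).** *Let $H=H_k$ be $r$-prunable. For any $D,\epsilon,\delta$, put $\bar m=\bar m(D,\epsilon)$ and $L=\ln\frac{erv\bar m}{\epsilon\delta}$. If $n\ge Cr^2v\,\bar m\,L^5$, then in the realizable setting $\mathcal A$ $(Cr\epsilon\ln(ek),\delta)$-learns $H$ under $D$ with $2n$ labels.*

*Proof.* We have $\epsilon\bar m\ge1$, so Lemma 6 gives $s\lesssim r^2\epsilon\bar mL^2$. Also $T\lesssim L$. In particular $s,T\le n$.

Apply (1) with confidence $\delta/2$ to the error sets of $G_{s,T}$. By (3),
$$V\lesssim r^2v\,\epsilon\bar m\,L^4\ln(2n+1).$$
For $C$ large enough this gives $V/n\le\epsilon$. Then every $g\in G_{s,T}$ satisfies
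$$|\mathrm{Err}^P(g)-\mathrm{Err}^S(g)|\le\tfrac12\mathrm{Err}^P(g)+6\epsilon.$$
By (5), the empirical minimizer over $G_{s,T}$ has error at most $3\beta+24\epsilon$.

The same argument applies to the at most $n^2$ candidates on the second half of the sample. So the output has error at most $3(3\beta+24\epsilon)+24\epsilon$. □

### 6.3 Sample Complexity in the Agnostic Case

No envelope is needed here. An agnostic learner for a single accuracy bounds the covering numbers at all coarser scales, because we are free to choose the noise level.

**Lemma 8.** *Let $m=m_{\rm ag}(D,\epsilon)$. Then $\ln N(\rho)\le128\,m\epsilon^2/\rho$ for all $\rho\ge4\epsilon$.*

*Proof.* Let $\rho\ge8\epsilon$ and $\gamma=2\epsilon/\rho\le1/4$. For $f\in H$, let $P_f$ have marginal $D$ and give the label $f(x)$ with probability $1/2+\gamma$. The excess error of $g$ under $P_f$ is $2\gamma D(g\Delta f)$. So excess error at most $\epsilon$ implies $D(g\Delta f)\le\rho/4$, which identifies $f$ within a packing as in the definition of $M(\rho)$.

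For $f$ in this packing,
$$\mathrm{KL}(P_f\|P_{f_0})\le\rho\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\rho\gamma^2=\frac{64\epsilon^2}{\rho}.$$
Hence $I(f;S)\le64m\epsilon^2/\rho$, and (7) gives $\ln M(\rho)\le128m\epsilon^2/\rho$. For $\rho\ge4\epsilon$, sum this bound over the radii $2\rho,4\rho,\dots$ and use (6). □

**Theorem 9 (Agnostic upper bound).** *Let $H=H_k$ be $r$-prunable. For any $D,\epsilon,\delta$, put $m=m_{\rm ag}(D,\epsilon)$ and $L=\ln\frac{ervm}{\epsilon\delta}$. If $n\ge Cr^2v\,m\,L^4$, then in the agnostic setting $\mathcal A$ $(Cr\epsilon\ln(ek),\delta)$-learns $H$ under $D$ with $2n$ labels.*

*Proof.* We use chaining. The covers control the coarse scales, and the small size of the models controls the finest one.

Put $\rho_j=4\epsilon2^j$. Let $J\lesssim L$ be least with $N(\rho_J)=1$, and let $\{h_0\}$ be the corresponding cover. Wherever a majority vote differs from $h_0$, at least half of its voters do. So every vote of members of $H$ is within distance $2\rho_J$ of $h_0$. If $J=0$, every candidate is within $12\epsilon$ of every member of $H$, and we are done.

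Assume $J\ge1$, and put $a_j=128m\epsilon^2/\rho_j$. By Lemma 8, $a_j\ge\ln N(\rho_j)\ge\ln2$ for $j<J$. Taking $j=0$ and $j=J-1$ gives
$$1\lesssim m\epsilon,\qquad s\lesssim r^2m\epsilon,\qquad\rho_J\lesssim m\epsilon^2.\tag{8}$$
Also $T\lesssim L$, so $s,T\le n$.

Fix a minimum $\rho_j$-cover for each $j$, and fix a list of voters for each $g\in G_{s,T}$. Let $g_j$ be the vote obtained by replacing each voter with its nearest member of the $\rho_j$-cover. Then $D(g\Delta g_j)\le T\rho_j$ and $g_J=h_0$. We apply (2) a total of $J+2$ times, each with confidence $\delta/(J+2)$.

*The pairs $(g_j,g_{j+1})$ for $j<J$.* There are at most $e^{2Ta_j}$ such pairs, so $V\lesssim La_j$. We can take $b=3T\rho_j$. Therefore
$$|Z(g_j)-Z(g_{j+1})|\lesssim L\epsilon\sqrt{m/n}+L\epsilon\,m/n.$$
The sum over $j<J$ is $O(L^2\epsilon\sqrt{m/n})$, which is at most $\epsilon/2$ for large $C$.

*The pairs $(g,g_0)$.* These have at most $\Pi_{s,T}\,e^{Ta_0}$ joint traces. By (3) and (8),
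$$V\lesssim r^2v\,m\epsilon\,L^2\ln(2n+1).$$
We can take $b=4T\epsilon\lesssim L\epsilon$. Put $\theta=r^2vmL^3\ln(2n+1)/n$. Then
$$|Z(g)-Z(g_0)|\lesssim\epsilon(\sqrt\theta+\theta).$$
Since $\theta\lesssim(\ln C)/C$, this too is at most $\epsilon/2$ for large $C$.

Together these bounds give $|Z(g)-Z(h_0)|\le\epsilon$ for all $g\in G_{s,T}$. By (5), the empirical minimizer over $G_{s,T}$ has excess error at most $\beta+2\epsilon$.

*The second half of the sample.* Pair each of the at most $n^2$ candidates with $h_0$. Now $b=2\rho_J\lesssim m\epsilon^2$ and $V\lesssim L+\ln n$. Using $1\lesssim m\epsilon$, the right side of (2) is
$$O\big(\epsilon\sqrt{mV/n}+\epsilon\,mV/n\big),$$
which is at most $\epsilon$ for large $C$. So the output has excess error at most $\beta+4\epsilon$. □

### 6.4 Models with Infinitely Many Parts

Let $\mathcal B$ be a family of sets of VC dimension at most $d$, where $d\ge1$. Let $H$ consist of all intersections of members of $\mathcal B$, which we assume to be measurable. Let $H_s$ consist of the intersections of at most $s$ members.

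Closed halfspaces generate all closed convex sets in this way. Complements of open lower orthants generate all closed monotone (upward-closed) sets. These are the higher-dimensional analogues of intervals and thresholds, and both classes have infinite VC dimension already in the plane.

A *$\tau$-bracket* is a subfamily of $\mathcal B$ whose members all agree outside one set of $D$-measure at most $\tau$. Let $K(\tau)$ be the least number of $\tau$-brackets that partition $\mathcal B$.

**Theorem 10.** *Theorems 7 and 9 hold for this $H$ with $r=1$, with $v=O(d)$, and with $K(\epsilon/n)$ in place of $k$.*

*Proof.* Those proofs use prunability only through (5). Write $h\in H$ as an intersection of members of $\mathcal B$, and group these members by their $(\epsilon/n)$-bracket. This gives $h=U_1\cap\dots\cap U_{k'}$ with $k'\le K(\epsilon/n)$, where $U_i$ is the intersection of group $i$.

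The intersections of the $U_i$ form a $1$-prunable subclass of $H$. Apply Lemma 5 to this subclass, using a minimum $4\epsilon$-cover of $H$. We get a vote within distance $\beta$ of $h$ that involves at most $sT\le n$ of the sets $U_i$. Replace each of them by one member of its group. This changes the vote on a set of measure at most $\epsilon$. So (5) holds with $\beta+\epsilon$ in place of $\beta$. □

In the realizable setting a simpler learner does better. The *closure algorithm* [18] outputs the intersection of all members of $\mathcal B$ that contain the positive examples.

**Theorem 11.** *Let $m=m_{\rm re}(D,\epsilon)$ and $K=K(1/(4m))$. In the realizable setting, the closure algorithm $(32\epsilon\log_2(2K),\delta)$-learns $H$ under $D$ with $O\big(m(d\ln(2m)+\ln(1/\delta))\big)$ labels.*

*Proof.* Fix the target $h$ and put $\tau=1/(4m)$. Call a set $h\setminus B$ with $B\in\mathcal B$ a *cap*. Call it *light* if its measure is at most $\tau$, and let $W$ be the union of the light caps.

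By the $\epsilon$-net theorem [6], with probability at least $1-\delta$ a sample of the stated size meets every cap that is not light. The output then lies between $h\setminus W$ and $h$. It remains to bound $D(W)$.

Group the light caps by bracket and take the union of each group. This gives at most $K$ sets $U_i$, each of measure at most $2\tau$, whose union is $W$. Let $\nu(x)$ be the number of these sets that contain $x$, and put
$$W_j=\{x:2^j\le\nu(x)<2^{j+1}\}.$$
At most $\log_2(2K)$ of the $W_j$ are nonempty. So it suffices to prove $D(W_j)\le32\epsilon$.

Select each $U_i$ independently with probability $p=2^{-j-1}$, and remove the selected sets from $h$. The result is a random member of $H$. Run the optimal semi-supervised learner on $m$ examples labeled by it.

Fix $x\in W_j$, so that $1/2\le p\nu(x)<1$. Condition on the unlabeled sample, and let $u$ be the number of sets $U_i$ that contain $x$ but no sample point. The labels do not depend on whether these $u$ sets are selected.

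With probability $(1-p)^{\nu(x)-u}$, none of the other sets containing $x$ is selected. On this event, the label of $x$ is $1$ with probability $(1-p)^u$ and $0$ with probability at least $up(1-p)^u$, independently of the learner's input. So the learner errs at $x$ with probability at least
$$up(1-p)^{\nu(x)}\ge up/4.$$
Since $\mathbb Eu\ge\nu(x)(1-2\tau m)=\nu(x)/2$, the unconditional probability is at least $1/16$.

The expected measure of the learner's errors inside $W_j$ is therefore at least $D(W_j)/16$. By its guarantee, it is at most $\epsilon+D(W_j)/32$. Hence $D(W_j)\le32\epsilon$. □

**Lemma 12.** *For closed halfspaces, and for complements of open lower orthants in $\mathbb R^d$, every Borel distribution satisfies $\ln K(\tau)\lesssim d\ln(2d/\tau)$ for $0<\tau<1$.*

*Proof.* Classify the orthant $\{x<a\}$ by the integers $\lfloor(d/\tau)D\{x_i<a_i\}\rfloor$ for $i\le d$. Each class is a $\tau$-bracket, and there are at most $(1+d/\tau)^d$ classes.

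Write halfspaces as $\{x:\langle a,\tilde x\rangle\ge0\}$, where $\tilde x=(x,1)$. The wedges $\{x:\langle a,\tilde x\rangle>0>\langle b,\tilde x\rangle\}$ have VC dimension $O(d)$. So some set $Y$ of $t=(2d/\tau)^{O(1)}$ points meets every wedge of measure greater than $\tau/(d+1)^2$. We may assume that $Y$ affinely spans $\mathbb R^d$.

The hyperplanes $\tilde y^\perp$ for $y\in Y$ divide $\mathbb R^{d+1}$ into a fan of pointed cones. Choose a vector in the relative interior of each nonzero cone. By barycentric subdivision, every $a$ is a combination, with positive coefficients, of the chosen vectors $b_1,\dots,b_q$ of some chain of cones. Classify $a$ by this chain.

Two halfspaces in one class can disagree at $x$ only if $\langle b_i,\tilde x\rangle>0>\langle b_j,\tilde x\rangle$ for some $i,j$. These wedges miss $Y$, because $b_i$ and $b_j$ lie in a common closed cone. So each class is a $\tau$-bracket.

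The linear spans of the cones in a maximal chain can be chosen in at most $t^d$ ways. Given its span and its predecessor, each cone has two possibilities. Every chain is a subset of a maximal one, so there are at most $4^{d+1}t^d$ chains. □

**Corollary 13.** *Let $H$ be the closed convex sets, or the closed monotone sets, in $\mathbb R^d$. Let $D$ be any Borel distribution.*

*(a) (Realizable case) If $m=m_{\rm re}(D,\epsilon)<\infty$, then the convex hull, respectively the upward closure, of the positive examples $(Cd\epsilon\ln(2dm),\delta)$-learns $H$ with $O\big(m(d\ln(2m)+\ln(1/\delta))\big)$ labels.*

*(b) (Agnostic case) If $m=m_{\rm ag}(D,\epsilon)<\infty$ and $L=\ln\frac{edm}{\epsilon\delta}$, then $\mathcal A$ $(CdL\epsilon,\delta)$-learns $H$ with $O(dmL^4)$ labels.*

In particular, in any fixed dimension and under any distribution, knowing $D$ cannot improve the exponent of a polynomial learning rate for these classes.

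### 6.5 No Supervised Algorithm Avoids These Losses

The factor $v$ is necessary by [16]. Every class is $1$-prunable with $k=1$, and the projections on $\{0,1\}^d$ have $v=\Theta(\log d)$. For every small constant $\epsilon$, that paper gives distributions under which the projections have an $\epsilon$-cover of size two. A semi-supervised learner therefore reaches error $O(\epsilon)$ with a constant number of labels. Every supervised learner needs $\Omega(\log d)$ labels to reach error $1/16$ on all of them.

We next show that the error factor $r\ln k$ has the right order.

**Theorem 14.** *For all integers $r\ge1$ and $k\ge2^{100r}$, there are an $r$-prunable class $H_k$ with $v=O(\log k)$ and a family of distributions such that, with $\epsilon=C/(r\ln k)$:*

*(a) For every $D$ in the family, $m_{\rm ag}(D,\epsilon)$ and $\bar m(D,\epsilon)$ are at most $(\ln k)^C$.*

*(b) No supervised learner $(1/4,1/4)$-learns $H_k$ under every $D$ in the family with at most $\sqrt k$ labels, even in the realizable setting.*

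*Proof.* Put $\Lambda=\lfloor r\ln k/40\rfloor$, $t_1=r$ and $t_{j+1}=\lceil(1+1/r)t_j\rceil$. Since $t_{j+1}\le(1+2/r)t_j$, we have $t_\Lambda\le rk^{1/20}$.

Take $2k$ variables, indexed by $[k]\times\{0,1\}$. A domain point of *level* $j\le\Lambda$ is a formula: an OR of $2^r$ terms, each an AND of $r$ clauses, each an OR of $t_j$ variables. It has at most $2^rr^2k^{1/20}\le k^{1/5}$ leaves.

For a set $E$ of variables, let $h_E(x)$ be the value of the formula $x$ when exactly the variables in $E$ are true. Put $H_s=\{h_E:|E|\le s\}$. A true formula has a certificate of at most $r$ variables, and a false one stays false under deletions. So the class is $r$-prunable. Also $|H_s|\le(2k+1)^s$, so $v=O(\log k)$.

For $\chi\in\{0,1\}^k$, give the variable $(i,b)$ the color $b\oplus\chi_i$. The distribution $D_\chi$ picks a uniform color and a uniform level. It then fills the leaves with independent uniform variables of that color.

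(a) Fix $E$ and a color, and let $\alpha$ be the fraction of the variables of that color that lie in $E$. Let $f_j$ be the probability that $h_E=1$ at level $j$ and this color. We claim that
$$\sum_j\min(f_j,1-f_j)\lesssim1.\tag{9}$$
This is clear if $\alpha\in\{0,1\}$. Otherwise put
$$u_j=-t_j\ln(1-\alpha),\qquad z_j=1-e^{-u_j},\qquad w_j=(2z_j)^r.$$
Then $f_j=1-(1-z_j^r)^{2^r}$. We split the levels into two ranges.

*Levels with $u_j\le2$.* We have $f_j\le w_j$ and $1-f_j\le e^{-w_j}\le1/w_j$. In this range $d\ln z/d\ln u=u/(e^u-1)>0.3$, and $u_{j+1}/u_j\ge2^{1/r}$. So consecutive $w_j$ grow by a factor of at least $2^{0.3}$, and $\sum\min(w_j,1/w_j)\lesssim1$.

*Levels with $u_j>2$.* Here $z_j>0.86$, so
$$1-f_j\le(1-z_j^r)\exp(-2^{r-1}z_j^r)\le re^{-u_j}\exp(-1.7^r/2).$$
These $u_j$ are spaced at least $2/r$ apart. Their total contribution is therefore $O(r^2\exp(-1.7^r/2))=O(1)$. This proves (9).

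The $f_j$ are nondecreasing in $j$. By (9), every $h_E$ is thus within $O(1/\Lambda)$ of a hypothesis that applies one threshold to the level for each color. There are at most $(\Lambda+1)^2$ such hypotheses, and they can be read off from $D_\chi$. Minimizing the empirical error over them gives excess error $O(1/\Lambda)$ with $O(\Lambda^2\ln(2\Lambda))$ labels. Since $\Lambda\le\ln^2k$ and $\bar m\le m_{\rm ag}/\epsilon$, part (a) follows.

(b) Draw $\chi$ uniformly, and let $E$ be the $k$ variables of color $1$. The label of an example is then its color. An example of color $y$ has leaves $(i,y\oplus\chi_i)$ with independent uniform indices $i$.

A test example shares an index with the training sample with probability at most $\sqrt k\cdot k^{2/5}/k=k^{-1/10}$. If it shares none, flip its color together with $\chi_i$ at all of its indices. This preserves probabilities and everything the learner sees, but it changes the label. So the expected error is at least $(1-k^{-1/10})/2>7/16$. A $(1/4,1/4)$-learner has expected error at most $7/16$. □

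Thus the error factor in Theorems 7 and 9 cannot be reduced by more than a constant in this range, even if the supervised learner is allowed any fixed polynomial in $r,v,m,1/\epsilon$ and $\log k$ labels.

Finally, $\bar m$ cannot be replaced by $m_{\rm re}$ in Theorem 7.

**Theorem 15.** *For every large prime $k$, there are a $1$-prunable class $H_k$ with $v=O(\log k)$ and a family of distributions with $m_{\rm re}(D,C/k)\lesssim k\ln k$. In the realizable setting, any supervised learner that $(\ln^2k/(6k),\,1/6)$-learns $H_k$ under all of them needs more than $k^2/(16\ln^4k)$ labels.*

*Proof.* Put $t=\lceil k/\ln^2k\rceil$ and $\lambda=\ln^2k/k$. The domain is the disjoint union of $\mathbb F_k$ and the plane $\mathbb F_k^2$. For a subset $E$ of the graph of a polynomial of degree less than $t$, let $h_E$ consist of $E$ and its set of first coordinates in $\mathbb F_k$. Grade these hypotheses by $|E|$. The class is $1$-prunable, and $|H_s|\le(k^2+1)^s$.

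For such a polynomial $f$, let $D_f$ be a mixture of three uniform distributions: on $\mathbb F_k$ with weight $1-\lambda$, on the graph of $f$ with weight $\lambda/2$, and on the plane with weight $\lambda/2$.

A learner that knows $f$ sees all of $\mathbb F_k$ within $O(k\ln k)$ examples, with probability at least $63/64$. It then knows the first coordinates of $E$. If $E$ lies on the graph of $f$, this determines $h_E$. Otherwise $E$ meets that graph in fewer than $t$ points, so $D_f(E)\le2/k$ and predicting $0$ on the plane has error at most $2/k$. By (1), $O(k)$ further labels select one of these two hypotheses with error $O(1/k)$.

For the lower bound, draw $f$ uniformly and let $E$ be its whole graph. Suppose there are at most $t/(16\lambda)$ examples. With probability at least $15/16$, fewer than $t$ of them lie in the plane. Reveal the values of $f$ at their first coordinates. The sample carries no other information about $f$, so at every other coordinate $i$ the value $f(i)$ is still uniform.

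In such a column, a point $(i,a)$ predicted $0$ contributes at least $\lambda/(2k^2)$ to the expected error, through the graph component. A point predicted $1$ contributes $(1-1/k)\lambda/(2k^2)$, through the uniform component. So the expected error in the plane is at least
$$\frac{15}{16}\Big(1-\frac tk\Big)\Big(1-\frac1k\Big)\frac\lambda2>\frac\lambda3.$$
The plane has measure $\lambda$, so a $(\lambda/6,1/6)$-learner has expected error at most $\lambda/3$ there. □

## 7 Conclusion

For models in which each prediction rests on few parts, the conjectures of Ben-David, Lu and Pál hold in a relaxed form on every distribution. Once a factor $O(r\log k)$ in the error is allowed, knowing the unlabeled distribution saves at most a factor $\tilde O(r^2v)$ in labels, however many parts the model has. With an error factor of smaller order, the saving can be polynomial in $k$. In the realizable setting the comparison is with the envelope $\bar m$, and this is necessary in general.

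Three questions remain open. We do not know the right power of $r$ in the label factor. We do not know whether the error factor of order $d\log(dm)$ for convex and monotone sets is tight. Finally, $\mathcal A$ relies on exact empirical risk minimization, and it would be useful to know which prunable classes admit an efficient learner with the same guarantees.
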